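\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathcal C}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Signature representation of coherent systems with independent heterogeneous components following the proportional odds model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the lifetime distribution $F_T$ of every coherent system whose independent, continuous component lifetimes follow the proportional odds model is a mixture of the distributions $F_{k:n}$ of their order statistics. For $n\ge3$ independent continuous lifetimes, none of which almost surely exceeds another, this property characterizes the model. In general the weights differ from those of Samaniego's formula $H_T=\sum_kP(T=X_{k:n})F_{k:n}$. Nevertheless, we prove that $\frac12F_T\le H_T\le F_T\{3+\ln(1/F_T)\}$ in this model, whatever the system, its size and the parameters. The factor $1/2$ and the coefficient of the logarithm are best possible. For components of two absolutely continuous types with support $[0,\infty)$, bounds of this form hold for systems of all sizes only if the two types have proportional odds.
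\end{abstract}

\section{Introduction}
Order statistics are the building blocks of much of system reliability. If $X_1,\dots,X_n$ are component lifetimes, then the $k$th smallest of them, $X_{k:n}$, is the lifetime of the $(n-k+1)$-out-of-$n$ system. Write $F_{k:n}$ for its distribution function. Samaniego (1985) proved that, for continuous independent and identically distributed (i.i.d.) components, the distribution function $F_T$ of the lifetime $T$ of any coherent system equals
\begin{equation}\label{H}
H_T(t)=\sum_{k=1}^nP(T=X_{k:n})\,F_{k:n}(t).
\end{equation}
Kochar et al.\ (1999) used this formula to compare systems, and Navarro and Rychlik (2007) and Navarro et al.\ (2008) extended it to exchangeable and weakly exchangeable lifetimes. Marichal et al.\ (2011) gave necessary and sufficient conditions, in terms of the joint law of the component states, for such a formula with prescribed weights to hold for all systems. For independent heterogeneous components the formula fails in general. The usual substitutes give up the order statistics of the components: they use an auxiliary i.i.d.\ sample that depends on the system (Navarro et al., 2011), or count each type of component separately (Coolen and Coolen-Maturi, 2012).

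A standard model of heterogeneity is the proportional odds (PO) model of Bennett (1983); see also Marshall and Olkin (1997). Given a continuous baseline life distribution $F$ and $\bl=(\lambda_1,\dots,\lambda_n)\in(0,\infty)^n$, we write $X\sim PO(\bar F,\bl)$ if $X_1,\dots,X_n$ are independent and
\begin{equation}\label{po}
P(X_i>t)=\frac{\lambda_i\bar F(t)}{F(t)+\lambda_i\bar F(t)},\qquad i=1,\dots,n.
\end{equation}
Kundu et al.\ (2016) compared series and parallel systems of such components, with special attention to the multiple-outlier model, in which the components are of two types. They proposed the other order statistics as the next object of study. Dependent components were later treated by Panja et al.\ (2020) and Arab et al.\ (2026).

Here we ask what the order statistics of a PO sample say about all the \emph{other} systems that can be built from it. Section 3 shows that the lifetime distribution of every coherent system is still a mixture of theirs. It also shows that no other model of $n\ge3$ independent continuous lifetimes has this property, provided that no lifetime almost surely exceeds another. The mixture itself follows quickly from known facts. One is that, under (\ref{po}), the law of the set of failed components given their number is free of time. This is the sufficiency property of the model of Rasch (1960); see also Broman et al.\ (2012, Proposition 1.2). It is a condition of the kind isolated by Marichal et al.\ (2011, Proposition 3).

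The weights of this mixture are in general not the probabilities in (\ref{H}), so one has to ask how wrong (\ref{H}) can be. Our main result, Theorem \ref{main}, states that in the PO model
\[
\tfrac12F_T(t)\le H_T(t)\le F_T(t)\Bigl(3+\ln\frac1{F_T(t)}\Bigr)
\]
for every coherent system of any size, and that the same holds for the survival functions. Neither the factor $1/2$ nor the coefficient of the logarithm can be improved. Theorem \ref{conv} is a converse. In a multiple-outlier model with absolutely continuous types supported on $[0,\infty)$, both bounds fail, with any constants, unless the odds are proportional. In particular they fail for two different exponential distributions.

The proof of the main result compares two designs from survey sampling, Pareto sampling (Ros\'en, 1997) and conditional Poisson sampling (H\'ajek, 1964). The closest earlier work is that of Bondesson et al.\ (2006), who expressed one design in terms of the other and studied the relation by Laplace approximation. We need bounds that hold for all parameter values, and we are not aware of earlier ones.

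Below, $[n]=\{1,\dots,n\}$, $\bar G=1-G$, and $e_k$ is the $k$th elementary symmetric polynomial. The words increasing and decreasing are meant in the weak sense.

\section{Definitions and preliminaries}
Component lifetimes are always nonnegative, independent and continuous, so that ties have probability zero. Let $D_t=\{i:X_i\le t\}$ be the set of components that have failed by time $t$, and let $R_k$ be the set of the first $k$ components to fail. Thus $F_{k:n}(t)=P(|D_t|\ge k)$.

\begin{definition}
A coherent system is given by its family $\C$ of cut sets. This is a family of nonempty subsets of $[n]$, closed under taking supersets, whose minimal members cover $[n]$. The lifetime of the system is $T=\inf\{t:D_t\in\C\}$. Its probability signature is $\mathbf p=(p_1,\dots,p_n)$, where $p_k=P(T=X_{k:n})$.
\end{definition}
Since $p_1+\dots+p_k=P(R_k\in\C)$, we have
\begin{equation}\label{two}
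F_T(t)=P(D_t\in\C),\qquad H_T(t)=\sum_{k=0}^nP(|D_t|=k)\,P(R_k\in\C).
\end{equation}

\begin{definition}
Let $U$ and $V$ have distribution functions $F_U,F_V$ and densities (or mass functions) $f_U,f_V$. We write $U\le_{st}V$ if $\bar F_U\le\bar F_V$. We write $U\le_{hr}V$, $U\le_{rhr}V$ or $U\le_{lr}V$ if, respectively, $\bar F_V/\bar F_U$, $F_V/F_U$ or $f_V/f_U$ is increasing. The same notation is used for probability vectors on $[n]$.
\end{definition}

Let $X\sim PO(\bar F,\bl)$. It is convenient to measure time by the baseline odds $y=F(t)/\bar F(t)$. The variables $Z_i=F(X_i)/\bar F(X_i)$ are almost surely in the same order as the $X_i$, and
\[
P(X_i\le t)=P(Z_i\le y)=u_i(y),\qquad u_i(y)=\frac{y}{\lambda_i+y},\qquad du_i=u_i\bar u_i\,\frac{dy}y.
\]
For $0\le k\le n$ and $A\subseteq[n]$ with $|A|=k$, put
\[
\nu_k(A)=\frac{\prod_{i\in A}\lambda_i^{-1}}{e_k(\lambda_1^{-1},\dots,\lambda_n^{-1})},\qquad
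b_k(y)=\frac{e_k(\lambda_1^{-1},\dots,\lambda_n^{-1})\,y^k}{\prod_{i=1}^n(1+y/\lambda_i)}.
\]
The probability measure $\nu_k$ on the $k$-subsets of $[n]$ is the conditional Poisson design. We have
\begin{equation}\label{fact}
P(D_t=A)=\prod_{i\in A}u_i(y)\prod_{i\notin A}\bar u_i(y)=\nu_k(A)\,b_k(y),\qquad P(|D_t|=k)=b_k(y).
\end{equation}
Let $\nu_k^{(i)}$ be the same design on $[n]\setminus\{i\}$. If $S$ has law $\nu_k$, then $S\setminus\{i\}$ has law $\nu^{(i)}_{k-1}$ given $i\in S$, and law $\nu^{(i)}_k$ given $i\notin S$.

We shall use four known lemmas. The second is a consequence of negative association (Joag-Dev and Proschan, 1983), and we include its short proof.

\begin{lem}\label{efron}{\normalfont(Efron, 1965; Broman et al., 2012, Lemma 2.2)}
If a family $\C$ of subsets of $[n]$ is closed under taking supersets, then $\nu_k(\C)$ is increasing in $k$.
\end{lem}

\begin{lem}\label{neg}
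Let $S$ have law $\nu_k$, and let $\pi_i=P(i\in S)$.
\begin{enumerate}
\item[(i)] $P(i\in S,\,j\in S)\le\pi_i\pi_j$ for $i\ne j$.
\item[(ii)] If $B\subseteq[n]$ and $J=|B\cap S|$ or $J=|B\setminus S|$, then $\ln Ee^{\xi J}\le(e^\xi-1)EJ$ for $\xi\ge0$.
\end{enumerate}
\end{lem}
\pf The cases $k=0,n$ are trivial. Otherwise Lemma \ref{efron}, applied on $[n]\setminus\{i\}$, gives $P(j\in S\mid i\in S)\le P(j\in S\mid i\notin S)$, which is (i). Conditioning on one element at a time and using (i), we get by induction $P(B'\subseteq S)\le\prod_{i\in B'}\pi_i$ and $P(B'\cap S=\emptyset)\le\prod_{i\in B'}(1-\pi_i)$ for all $B'$. Write $J=\sum_{i\in B}I_i$ as a sum of indicators. Expanding the product then gives
\[
Ee^{\xi J}=E\prod_{i\in B}\{1+(e^\xi-1)I_i\}\le\prod_{i\in B}\{1+(e^\xi-1)EI_i\},
\]
and (ii) follows.\eop

\begin{lem}\label{mix}{\normalfont(Shaked and Shanthikumar, 2007, Chapter 1)}
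Let $*$ be one of $st$, $hr$, $rhr$, $lr$, and let $U_1\le_*\dots\le_*U_n$. If $\mathbf s\le_*\mathbf s'$, then the mixture of the laws of the $U_k$ with weights $\mathbf s$ is smaller in the order $\le_*$ than the mixture with weights $\mathbf s'$.
\end{lem}

\begin{lem}\label{bcv}{\normalfont(Baillon et al., 2016)}
If $N$ is a sum of independent Bernoulli variables and has variance $\sigma^2>0$, then $\max_kP(N=k)\le1/(2\sigma)$.
\end{lem}

\section{Mixture representation for component lifetimes following the PO model}
This section obtains the mixture, applies it to stochastic comparisons, and shows that it characterizes the PO model.

\begin{thm}\label{rep}
Let $X\sim PO(\bar F,\bl)$, and let $T$ be the lifetime of a coherent system with cut sets $\C$. Then
\begin{equation}\label{repeq}
F_T(t)=\sum_{k=1}^ns_kF_{k:n}(t)\ \text{ for all }t,\qquad\text{where } s_k=\nu_k(\C)-\nu_{k-1}(\C).
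\end{equation}
The vector $\mathbf s=(s_1,\dots,s_n)$ is a probability vector that does not depend on $F$, and no other weights represent $F_T$.
\end{thm}
\pf By Lemma \ref{efron} the $s_k$ are nonnegative, and their sum is $\nu_n(\C)-\nu_0(\C)=1$. By (\ref{two}) and (\ref{fact}),
\[
F_T(t)=\sum_{j=1}^n\nu_j(\C)P(|D_t|=j)=\sum_{k=1}^ns_kP(|D_t|\ge k).
\]
The weights are unique because $b_1,\dots,b_n$ are linearly independent.\eop

We call $\mathbf s$ the \emph{odds signature}. When the $\lambda_i$ are equal, it is Samaniego's signature. With it, the comparison theorems of Kochar et al.\ (1999) carry over to heterogeneous components.

\begin{coro}\label{ord}
Let $X\sim PO(\bar F,\bl)$ with $F$ absolutely continuous. Let $T$ and $T'$ be lifetimes of coherent systems built from $X$, with odds signatures $\mathbf s$ and $\mathbf s'$. If $*$ is one of $st$, $hr$, $rhr$, $lr$, then $\mathbf s\le_*\mathbf s'$ implies $T\le_*T'$. In particular, $X_{1:n}\le_{lr}T\le_{lr}X_{n:n}$.
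\end{coro}
\pf Fix $1\le k<n$ and let $\pi_i$ be as in Lemma \ref{neg}. By (\ref{fact}), the densities of $Z_{k:n}$ and $Z_{k+1:n}$ are
\[
\frac{b_k(y)}y\sum_i\pi_i\bar u_i(y)\qquad\text{and}\qquad\frac{b_k(y)}y\sum_i(1-\pi_i)u_i(y).
\]
The ratio of the second to the first is increasing, so $X_{k:n}\le_{lr}X_{k+1:n}$ (a special case of a result of Bapat and Kochar, 1994). This order implies the other three, and Lemma \ref{mix} applies. The series and parallel systems have odds signatures $(1,0,\dots,0)$ and $(0,\dots,0,1)$, which gives the last claim.\eop

Counterexample \ref{cexp} shows that the last claim is false for exponential components. The next theorem shows that Theorem \ref{rep} cannot be extended to other models of independent lifetimes, even with negative weights and with any $n$ functions in place of the $F_{k:n}$. The proof uses a dimension count familiar from linear analogues of addition theorems (cf.\ Hou et al., 2002).

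\begin{thm}\label{char}
Let $n\ge3$, and let $X_1,\dots,X_n$ be independent continuous lifetimes with $P(X_i<X_j)>0$ for all $i\ne j$. The following are equivalent.
\begin{enumerate}
\item[(i)] $X\sim PO(\bar F,\bl)$ for some $F$ and $\bl$.
\item[(ii)] For every coherent system, $F_T$ is a mixture of $F_{1:n},\dots,F_{n:n}$.
\item[(iii)] The functions $F_T$ of all coherent systems span a linear space $L$ of dimension at most $n$.
\end{enumerate}
\end{thm}
\pf Theorem \ref{rep} shows that (i) implies (ii), and clearly (ii) implies (iii). Assume (iii), and let $F_i$ be the distribution function of $X_i$. For $I\subseteq[n]$ let $V_I$ be the span of the products $\prod_{i\in B}F_i$, $B\subseteq I$, including the constant $1$.

Put $\C_j=\{B:|B|\ge j\}$. If $1\le|A|=j\le n-2$, both $\C_{j+1}$ and $\C_{j+1}\cup\{A\}$ define coherent systems. If $|A|=n-1$, so do $\C_{n-1}$ and $\C_{n-1}\setminus\{A\}$. Also $\C_n=\{[n]\}$. Hence the function $t\mapsto P(D_t=A)$ lies in $L$ for every nonempty $A$ (cf.\ Marichal et al., 2011, Lemma 2). These functions and $1$ span $V_{[n]}$, so $\dim V_{[n]}\le n+1$.

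For $i\notin I$ we have $V_{I\cup\{i\}}=V_I+F_iV_I$, and this space is strictly larger than $V_I$. Otherwise $V_I$ would contain every power of $F_i$, whereas these powers are linearly independent because $F_i$ takes infinitely many values. Adding the other $n-2$ indices to $\{1,j\}$ one at a time, we conclude that $\dim V_{\{1,j\}}\le3$ for each $j\ne1$.

There is therefore a nontrivial linear relation among $\bar F_1\bar F_j$, $F_1\bar F_j$, $\bar F_1F_j$ and $F_1F_j$. Putting $t=0$ and letting $t\to\infty$ shows that the first and the last have coefficient zero. The other two are nonnegative, and neither vanishes identically, because $P(X_1<X_j)>0$ and $P(X_j<X_1)>0$. Thus $F_1\bar F_j=\lambda_j\bar F_1F_j$ for some $\lambda_j>0$. This is (\ref{po}) with $F=F_1$ and $\lambda_1=1$.\eop

\section{Samaniego's formula for component lifetimes following the PO model}
We now compare $F_T$ with the mixture $H_T$ in (\ref{H}). The following is our main result.

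\begin{thm}\label{main}
Let $X\sim PO(\bar F,\bl)$. For every coherent system and every $t$ with $0<F(t)<1$,
\begin{equation}\label{mainF}
\tfrac12F_T(t)\le H_T(t)\le F_T(t)\Bigl(3+\ln\frac1{F_T(t)}\Bigr).
\end{equation}
The same inequalities hold with $\bar F_T$ and $\bar H_T$ in place of $F_T$ and $H_T$.
\end{thm}

The proof rests on three lemmas. In them we fix $1\le k\le n-1$ and label the components so that $\lambda_1\le\dots\le\lambda_n$. We let $S$ have law $\nu_k$, write $\pi_i=P(i\in S)$, and put
\[
\beta=\int_0^\infty b_k(y)\frac{dy}y,\qquad w_i=\int_0^\infty\bar u_i(y)\,b_k(y)\frac{dy}y,\qquad W(A)=\sum_{i\in A}w_i\quad(|A|=k).
\]
Then $0<w_1\le\dots\le w_n<\beta<\infty$. We also put
\[
\alpha=W([k])=\min_{|A|=k}W(A),\qquad\delta=\sum_{j>k}\pi_j=E\,|S\setminus[k]|.
\]
The set $R_k$ is a Pareto sample, and the first lemma is the known formula for its law (Bondesson et al., 2006).

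\begin{lem}\label{par}
For $|A|=k$ we have $P(R_k=A)=\nu_k(A)W(A)$. Moreover, the law of $R_k$ given $X_i=X_{k:n}$ is that of $S$ given $i\in S$, and the law of $R_k$ given $X_i=X_{k+1:n}$ is that of $S$ given $i\notin S$.
\end{lem}
\pf Condition on $Z_i=y$, and use $du_i=u_i\bar u_i\,dy/y$ and (\ref{fact}). This gives
\begin{align*}
P(R_k=A,\ X_i=X_{k:n})&=\nu_k(A)\,w_i&&(i\in A),\\
P(R_k=A,\ X_i=X_{k+1:n})&=\nu_k(A)\,(\beta-w_i)&&(i\notin A).
\end{align*}
All the claims follow.\eop

In particular,
\begin{equation}\label{mean}
EW(S)=\sum_{i=1}^n\pi_iw_i=1.
\end{equation}

\begin{remark}\normalfont
Under the assumptions of Theorem \ref{char}, $H_T=F_T$ holds for all coherent systems only in the i.i.d.\ case. Indeed, Theorems \ref{char} and \ref{rep} then give the PO model and $\mathbf p=\mathbf s$. The systems $\C_2\cup\{\{i\}\}$ show that, for $k=1$, all the $w_i$ equal $1$. But $\lambda_i<\lambda_j$ implies $w_i<w_j$.
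\end{remark}

The next lemma is the key step. It compares the probabilities $\pi_i$ with time averages of the failure probabilities $u_i$. Both satisfy the same identity, but with covariances of opposite signs. A monotone ratio then orders their partial sums, as in the comparison of inclusion probabilities by Yu (2012).

\begin{lem}\label{key}
We have $\beta\delta\le\alpha$ and $\frac12<\alpha\le1$.
\end{lem}
\pf Let $Y$ have density $b_k(y)/(\beta y)$ on $(0,\infty)$, and put $\theta_i=Eu_i(Y)$, so that $w_i=\beta(1-\theta_i)$. Since $yb_k'(y)=b_k(y)\{k-\sum_iu_i(y)\}$ and $b_k$ vanishes at $0$ and at $\infty$,
\begin{equation}\label{sums}
\sum_i\theta_i=k=\sum_i\pi_i.
\end{equation}
Let $i<j$. From the definitions of $u_i$ and $\nu_k$,
\[
\lambda_iu_i\bar u_j=\lambda_ju_j\bar u_i,\qquad\lambda_iP(i\in S,\,j\notin S)=\lambda_jP(j\in S,\,i\notin S).
\]
Put $c=\mathrm{Cov}(u_i(Y),u_j(Y))$ and $c'=P(i\in S,\,j\in S)-\pi_i\pi_j$. Then $c\ge0$ because $u_i$ and $u_j$ are increasing, and $c'\le0$ by Lemma \ref{neg}(i). The two identities give
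\begin{align*}
\lambda_i\theta_i(1-\theta_j)-\lambda_j\theta_j(1-\theta_i)&=(\lambda_i-\lambda_j)\,c\le0,\\
\lambda_i\pi_i(1-\pi_j)-\lambda_j\pi_j(1-\pi_i)&=(\lambda_i-\lambda_j)\,c'\ge0.
\end{align*}
All the $\theta_i$ and $\pi_i$ lie in $(0,1)$, so
\[
\frac{\theta_i(1-\theta_j)}{\theta_j(1-\theta_i)}\le\frac{\lambda_j}{\lambda_i}\le\frac{\pi_i(1-\pi_j)}{\pi_j(1-\pi_i)}.
\]
Thus $\pi_i(1-\theta_i)/\{\theta_i(1-\pi_i)\}$ is decreasing in $i$. Consequently $\pi_i-\theta_i$ changes sign at most once, and only from positive to negative. By (\ref{sums}) its tail sums are nonpositive, and so
\[
\delta=\sum_{j>k}\pi_j\le\sum_{j>k}\theta_j=\sum_{i\le k}(1-\theta_i)=\frac\alpha\beta.
\]
Now (\ref{mean}) gives
\[
1=\sum_i\pi_iw_i<\sum_{i\le k}w_i+\beta\sum_{j>k}\pi_j=\alpha+\beta\delta\le2\alpha.
\]
Finally, $\alpha\le EW(S)=1$.\eop

The function $W$ has no universal upper bound, but its exponential moment does.

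\begin{lem}\label{expo}
We have $\ln Ee^{W(S)}\le3$.
\end{lem}
\pf For $1\le l\le n-1$ put $c_l=(w_{l+1}-w_l)/\beta$ and $J_l=\min(k,l)-|S\cap[l]|$. The $c_l$ are nonnegative and their sum is at most $1$. We have $J_l=|[l]\setminus S|$ for $l\le k$ and $J_l=|S\setminus[l]|$ for $l\ge k$. Hence $0\le J_l\le J_k$ and $EJ_k=\delta$. Summation by parts gives
\[
W(S)=\alpha+\sum_lc_l\,\beta J_l.
\]
Put $m=\sum_lc_lEJ_l$. Then $m\le\delta$, and $m\beta=1-\alpha\le1/2$ by (\ref{mean}) and Lemma \ref{key}. By H\"older's inequality and Lemma \ref{neg}(ii),
\[
\ln Ee^{W(S)}\le\alpha+\sum_lc_l\ln Ee^{\beta J_l}\le\alpha+m(e^\beta-1)=1+m(e^\beta-1-\beta).
\]
It remains to show that $m(e^\beta-1-\beta)\le2$.

\smallskip\noindent
Case I: $\beta\le2.65$. The function $(e^\beta-1-\beta)/(2\beta)$ is increasing, and equals $1.98\ldots$ at $\beta=2.65$. The claim follows from $m\le1/(2\beta)$.

\smallskip\noindent
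Case II: $\beta>2.65$. By Lemma \ref{key}, $\delta\le1/\beta<0.38$. Put $a=\sum_{i\le k}\lambda_i$ and $a'=\sum_{j>k}\lambda_j^{-1}$. We have
\[
P(J_k=r)=\nu_k([k])\,e_r(\lambda_1,\dots,\lambda_k)\,e_r(\lambda_{k+1}^{-1},\dots,\lambda_n^{-1}).
\]
Since $re_r\le e_1e_{r-1}$ for positive arguments, $rP(J_k=r)\le aa'P(J_k=r-1)$ for $r\ge1$. Summing over $r$ gives $\delta\le aa'$. Also $\nu_k([k])=P(J_k=0)\ge1-\delta$. So (\ref{fact}) with $A=[k]$ gives
\[
b_k(y)\le\frac1{1-\delta}\prod_{i\le k}\frac1{1+\lambda_i/y}\prod_{j>k}\frac1{1+y/\lambda_j}\le\frac1{(1-\delta)(1+a/y)(1+a'y)}.
\]
Substituting $y=av$ and using $aa'\ge\delta$, we obtain
\begin{equation}\label{beta}
\beta\le\frac1{1-\delta}\int_0^\infty\frac{dv}{(1+v)(1+\delta v)}=\frac{\ln(1/\delta)}{(1-\delta)^2}.
\end{equation}
The function $2.65(1-d)^2+\ln d$ is concave on $[0.15,0.38]$, and its values at the endpoints are $0.017\ldots$ and $0.051\ldots$. It is therefore positive on this interval, whereas by (\ref{beta}) it is negative at $d=\delta$. Hence $\delta<0.15$. By (\ref{beta}) again,
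\[
\ln(\delta e^\beta)\le\delta\ln\frac1\delta\cdot\Bigl\{\frac1{1-\delta}+\frac1{(1-\delta)^2}\Bigr\}.
\]
The right side is increasing on $(0,0.15]$. It is less than $0.55$ at $0.1$ and less than $0.73$ at $0.15$. If $\delta\le0.1$, then $\delta e^\beta<e^{0.55}<2$. If $0.1<\delta<0.15$, then $\delta(e^\beta-1)<e^{0.73}-0.1<2$. The claim follows from $m\le\delta$.\eop

\noindent\textbf{Proof of Theorem \ref{main}:} Define $W(A)$ for every nonempty proper subset $A$ of $[n]$ by taking $k=|A|$ above, and put $W(\emptyset)=W([n])=1$. By (\ref{two}), (\ref{fact}) and Lemma \ref{par},
\begin{equation}\label{ratio}
H_T(t)=\sum_{A\in\C}P(D_t=A)\,W(A)=F_T(t)\,E\{W(D_t)\mid D_t\in\C\}.
\end{equation}
Lemma \ref{key} gives $W>1/2$, and hence the lower bound. Conditioning on $|D_t|$ and using Lemma \ref{expo}, we get $Ee^{W(D_t)}\le e^3$. By Jensen's inequality,
\[
E\{W(D_t)\mid D_t\in\C\}\le\ln E\{e^{W(D_t)}\mid D_t\in\C\}\le\ln\frac{e^3}{F_T(t)},
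\]
which is the upper bound. For the survival functions, replace $\C$ by its complement.\eop

Counterexamples \ref{chalf} and \ref{clog} show that the factor $1/2$ and the coefficient of the logarithm in (\ref{mainF}) are best possible, even among multiple-outlier PO models. We do not claim this for the constant $3$.

\begin{remark}\normalfont
In the language of sampling, Lemma \ref{key} says that every sample has more than half as much probability under the Pareto design as under the conditional Poisson design with the same parameters. Accepting a Pareto sample $A$ with probability $\alpha/W(A)$ produces an exact conditional Poisson sample, as in Bondesson et al.\ (2006). The overall acceptance probability is $\alpha$. So this method needs fewer than two trials on average, for every population and every sample size.
\end{remark}

Theorem \ref{main} controls the relative error. The next theorem shows that the two signatures differ by at most one failure, and this controls the absolute error.

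\begin{thm}\label{abs}
Let $X\sim PO(\bar F,\bl)$. For every coherent system,
\begin{equation}\label{inter}
\sum_{j\le k-1}s_j\le\sum_{j\le k}p_j\le\sum_{j\le k+1}s_j,\qquad k=1,\dots,n-1.
\end{equation}
Consequently, if $0<F(t)<1$, then
\[
|H_T(t)-F_T(t)|\le\frac12\Bigl\{\sum_{i=1}^nP(X_i\le t)P(X_i>t)\Bigr\}^{-1/2}.
\]
\end{thm}
\pf Fix $i$. For $0\le j\le n-1$ put $g_j=\nu_j^{(i)}\{A:A\in\C\}$ and $h_j=\nu_j^{(i)}\{A:A\cup\{i\}\in\C\}$. Then $g_j\le h_j$, and both sequences are increasing by Lemma \ref{efron}. Moreover $\nu_j(\C)$ is a convex combination of $g_j$ and $h_{j-1}$, an undefined term having weight zero. By Lemma \ref{par},
\begin{align*}
P(R_k\in\C\mid X_i=X_{k:n})&=h_{k-1}\ge\nu_{k-1}(\C),\\
P(R_k\in\C\mid X_i=X_{k+1:n})&=g_k\le\nu_{k+1}(\C).
\end{align*}
Averaging over $i$ gives (\ref{inter}). Thus $-s_k\le P(R_k\in\C)-\nu_k(\C)\le s_{k+1}$. Since
\[
H_T(t)-F_T(t)=\sum_{k=1}^{n-1}P(|D_t|=k)\{P(R_k\in\C)-\nu_k(\C)\},
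\]
we get $|H_T(t)-F_T(t)|\le\max_kP(|D_t|=k)$. Lemma \ref{bcv} completes the proof.\eop

Bounds as weak as these might be expected to hold for other independent components too. The following theorem shows that, in the multiple-outlier model, each of them forces proportional odds.

\begin{thm}\label{conv}
Let $G_1$ and $G_2$ be absolutely continuous life distributions with $0<G_i(t)<1$ for all $t>0$. Consider all coherent systems, of all sizes, with independent components each having distribution $G_1$ or $G_2$. The following are equivalent.
\begin{enumerate}
\item[(i)] The odds $\bar G_1/G_1$ and $\bar G_2/G_2$ are proportional.
\item[(ii)] There is $c>0$ such that $H_T(t)\ge cF_T(t)$ for all these systems and all $t>0$.
\item[(iii)] There is $C<\infty$ such that $H_T(t)\le CF_T(t)\{1+\ln(1/F_T(t))\}$ for all these systems and all $t>0$.
\item[(iv)] For each $t>0$, the maximum of $|H_T(t)-F_T(t)|$ over these systems of size $n$ tends to $0$ as $n\to\infty$.
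\end{enumerate}
\end{thm}
\pf By Theorems \ref{main} and \ref{abs}, (i) implies the other three statements. Suppose that (i) fails. Then $\ln(G_1/\bar G_1)-\ln(G_2/\bar G_2)$ is locally absolutely continuous and not constant on $(0,\infty)$. So there is $t>0$ at which the derivatives $g_i=G_i'(t)$ exist and
\[
g_2v_1\ne g_1v_2,\qquad\text{where }v_i=G_i(t)\bar G_i(t).
\]
In particular $g_1+g_2>0$.

Take $m$ components of each type, and let $N_i(z)$ count the failures of type $i$ by time $z$. Let $(c_1,c_2)$ be $(1,2)$ or $(2,1)$, and put $N=N_1+N_2$ and $M=c_1N_1+c_2N_2$. Fix $x>0$. Consider the system that fails as soon as $M\ge\ell$, where $\ell=\lceil EM(t)+x\sqrt m\,\rceil$. For large $m$ it is coherent, because after any one component is removed, some set of the others has total weight exactly $\ell-1$. Put
\[
\tau^2=c_1^2v_1+c_2^2v_2,\qquad\gamma=c_1g_1+c_2g_2>0,\qquad\rho=\frac\gamma{g_1+g_2}.
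\]
Let $\Phi$ be the standard normal distribution function. For each real $h$, the central limit theorem gives, as $m\to\infty$,
\begin{equation}\label{clt}
F_T(t+h/\sqrt m)=P\{M(t+h/\sqrt m)\ge\ell\}\to\bar\Phi\bigl((x-\gamma h)/\tau\bigr).
\end{equation}
Hence $\sqrt m\,(T-t)$ is bounded in probability. By Chebyshev's inequality,
\[
\{N_i(t+h/\sqrt m)-N_i(t)\}/\sqrt m\to g_ih
\]
in probability for each $h$. The left side is increasing in $h$, so the convergence is uniform on bounded intervals. Therefore
\[
N_i(T)-N_i(t)=mg_i(T-t)+o_P(\sqrt m),\qquad i=1,2.
\]
Since $M(T)\in\{\ell,\ell+1\}$, it follows that
\[
\rho\{N(T)-N(t)\}=\ell-M(t)+o_P(\sqrt m).
\]
The variable $N(T)$ has law $\mathbf p$. Let $N'$ be a copy of $N(t)$ that is independent of the components. Then, by (\ref{H}),
\begin{equation}\label{clt2}
H_T(t)=P\{N(T)\le N'\}=P\bigl\{M(t)-\rho N(t)+\rho N'\ge\ell+o_P(\sqrt m)\bigr\}\to\bar\Phi(x/\tilde\tau),
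\end{equation}
where $\tilde\tau^2=\sum_{i=1}^2\{(c_i-\rho)^2+\rho^2\}v_i>0$. A direct calculation gives
\[
\tilde\tau^2-\tau^2=2\rho\sum_{i=1}^2(\rho-c_i)v_i=\frac{2\rho\,(c_2-c_1)(g_2v_1-g_1v_2)}{g_1+g_2}.
\]
So one choice of $(c_1,c_2)$ gives $\tilde\tau<\tau$, and the other gives $\tilde\tau>\tau$.

Now compare (\ref{clt2}) with (\ref{clt}) at $h=0$. The limits differ, so (iv) fails. If $\tilde\tau<\tau$, then $\bar\Phi(x/\tilde\tau)/\bar\Phi(x/\tau)\to0$ as $x\to\infty$, so (ii) fails. If $\tilde\tau>\tau$, this ratio grows exponentially in $x^2$ while $\ln\{1/\bar\Phi(x/\tau)\}=O(x^2)$, so (iii) fails.\eop

\section{Examples and counterexamples}
We first compute the two signatures of a small system, and then show where the results cannot be improved. In the PO examples the baseline is arbitrary unless stated otherwise.

\subsection{Examples}
The first example illustrates Theorem \ref{rep}.

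\begin{example}\label{ex1}\normalfont
Let $\bl=(2,3,5)$ and $T=\min\{X_1,\max(X_2,X_3)\}$. The reciprocals of the parameters are proportional to $(15,10,6)$. The cut sets are $\{1\}$ and all sets with at least two elements. Hence
\[
F_T=\tfrac{15}{31}F_{1:3}+\tfrac{16}{31}F_{2:3}.
\]
The weight $s_1=15/31\approx0.484$ differs from
\[
p_1=\int_0^\infty\frac{30\,dy}{(2+y)^2(3+y)(5+y)}=5+\tfrac{40}3\ln2-15\ln3+\tfrac53\ln5\approx0.445.
\]
\end{example}

The second applies Corollary \ref{ord} to the allocation of components.

\begin{example}\normalfont
Take the components of Example \ref{ex1} with an absolutely continuous baseline. Let $T_i$ be the lifetime when component $i$ is placed in series with the parallel connection of the other two. The odds signatures are $(15,16,0)/31$, $(10,21,0)/31$ and $(6,25,0)/31$. Hence $T_1\le_{lr}T_2\le_{lr}T_3$.
\end{example}

\subsection{Counterexamples}
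The last claim of Corollary \ref{ord} fails under proportional hazards, even for the hazard rate order.

\begin{counterexample}\label{cexp}\normalfont
Let $X_1,X_2,X_3$ be exponential with rates $1,2,2$, and let $T=\max\{X_1,\min(X_2,X_3)\}$. The ratio $\bar F_{3:3}(t)/\bar F_T(t)$ exceeds $1$ for $t>0$. It tends to $1$ as $t\to\infty$, since both survival functions are asymptotic to $e^{-t}$. Thus $T\nleq_{hr}X_{3:3}$.
\end{counterexample}

The factor $1/2$ in (\ref{mainF}) cannot be increased.

\begin{counterexample}\label{chalf}\normalfont
Fix $x>0$ and let $n=2k+1$. Take $\lambda_i=x/k$ for $i\le k$ and $\lambda_i=(k+1)/x$ for $i>k$, and let
\[
T=\min\Bigl\{\max_{i\le k}X_i,\ \max_{i>k}X_i\Bigr\}.
\]
The only cut set with at most $k$ elements is $[k]$, and $P(D_t=A)$ is of order $y^{|A|}$ as $y\to0$. So by (\ref{ratio}),
\[
\lim_{y\to0}\frac{H_T(t)}{F_T(t)}=W([k])=\frac{P(R_k=[k])}{\nu_k([k])}.
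\]
As $k\to\infty$, we have $P(\max_{i\le k}Z_i\le y)\to e^{-x/y}$ and $P(\min_{i>k}Z_i>y)\to e^{-xy}$. In terms of the modified Bessel functions $K_1$ and $I_0$,
\begin{align*}
P(R_k=[k])&\to\int_0^\infty xe^{-xy-x/y}\,dy=2xK_1(2x),\\
\frac1{\nu_k([k])}&=\sum_{r=0}^k\binom kr\binom{k+1}r\Bigl(\frac{x^2}{k(k+1)}\Bigr)^r\to\sum_{r\ge0}\frac{x^{2r}}{(r!)^2}=I_0(2x).
\end{align*}
As $z\to\infty$, $I_0(z)\sim e^z/\sqrt{2\pi z}$ and $K_1(z)\sim e^{-z}\sqrt{\pi/(2z)}$. Hence $2xK_1(2x)I_0(2x)\to1/2$ as $x\to\infty$, and the infimum of $H_T(t)/F_T(t)$ is exactly $1/2$.
\end{counterexample}

The coefficient of the logarithm in (\ref{mainF}) cannot be decreased, even for three components and whatever constant replaces $3$.

\begin{counterexample}\label{clog}\normalfont
Let $\bl=(\varepsilon,1,1)$ and $T=\min\{X_3,\max(X_1,X_2)\}$. Choose $t$ so that $y=\varepsilon/\ln(1/\varepsilon)$. As $\varepsilon\to0$ we have $F_T(t)\sim y$, $F_{1:3}(t)\sim y/\varepsilon$, and
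\[
p_1=\int_0^\infty\frac{\varepsilon\,dv}{(\varepsilon+v)(1+v)^3}\sim\varepsilon\ln\frac1\varepsilon.
\]
Therefore $H_T(t)\ge p_1F_{1:3}(t)\sim y\ln(1/\varepsilon)\sim F_T(t)\ln\{1/F_T(t)\}$.
\end{counterexample}

\section{Conclusion}
For independent components following the PO model, the lifetime distribution of every coherent system is a mixture of those of the $k$-out-of-$n$ systems. The weights are rational functions of the parameters and do not involve the baseline. Samaniego's formula is no longer exact, but it gives at least half of the true failure probability and overstates it by at most a logarithmic factor. Under the assumptions of Theorems \ref{char} and \ref{conv}, these properties characterize the model.

Two questions remain. We do not know the smallest constant that can replace $3$ in (\ref{mainF}); letting $F_T(t)\to1$ shows that it is at least $1$. Also, Lemmas \ref{par} and \ref{key} imply that every initial and every final partial sum of $\mathbf p$ is at least half of the corresponding sum of $\mathbf s$. We do not know whether $p_k\ge s_k/2$ holds for each $k$, which would extend the lower bound from distribution functions to densities.

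\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}\small
\item Arab, I., Hadjikyriakou, M. and Oliveira, P.E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.
\item Baillon, J.-B., Cominetti, R. and Vaisman, J. (2016). A sharp uniform bound for the distribution of sums of Bernoulli trials. \emph{Combin. Probab. Comput.} 25, 352--361.
\item Bapat, R.B. and Kochar, S.C. (1994). On likelihood-ratio ordering of order statistics. \emph{Linear Algebra Appl.} 199, 281--291.
\item Bennett, S. (1983). Analysis of survival data by the proportional odds model. \emph{Statist. Med.} 2, 273--277.
\item Bondesson, L., Traat, I. and Lundqvist, A. (2006). Pareto sampling versus Sampford and conditional Poisson sampling. \emph{Scand. J. Statist.} 33, 699--720.
\item Broman, E., van de Brug, T., Kager, W. and Meester, R. (2012). Stochastic domination and weak convergence of conditioned Bernoulli random vectors. \emph{ALEA} 9; arXiv:1109.5845.
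\item Coolen, F.P.A. and Coolen-Maturi, T. (2012). Generalizing the signature to systems with multiple types of components. In \emph{Complex Systems and Dependability}, Springer, 115--130.
\item Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 272--279.
\item H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} 35, 1491--1523.
\item Hou, X.-D., Leung, K.H. and Xiang, Q. (2002). A generalization of an addition theorem of Kneser. \emph{J. Number Theory} 97, 1--9.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.
\item Kochar, S., Mukerjee, H. and Samaniego, F.J. (1999). The ``signature'' of a coherent system and its application to comparisons among systems. \emph{Naval Res. Logist.} 46, 507--523.
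\item Kundu, P., Hazra, N.K. and Nanda, A.K. (2016). Reliability study of series and parallel systems of heterogeneous component lifetimes following proportional odds model. arXiv:1612.00571.
\item Marichal, J.-L., Mathonet, P. and Waldhauser, T. (2011). On signature-based expressions of system reliability. \emph{J. Multivariate Anal.} 102; arXiv:1010.0162.
\item Marshall, A.W. and Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika} 84, 641--652.
\item Navarro, J. and Rychlik, T. (2007). Reliability and expectation bounds for coherent systems with exchangeable components. \emph{J. Multivariate Anal.} 98, 102--113.
\item Navarro, J., Samaniego, F.J. and Balakrishnan, N. (2011). Signature-based representations for the reliability of systems with heterogeneous components. \emph{J. Appl. Probab.} 48, 856--867.
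\item Navarro, J., Samaniego, F.J., Balakrishnan, N. and Bhattacharya, D. (2008). On the application and extension of system signatures in engineering reliability. \emph{Naval Res. Logist.} 55, 313--327.
\item Panja, A., Kundu, P. and Pradhan, B. (2020). Stochastic comparisons of lifetimes of series and parallel systems with dependent and heterogeneous components. arXiv:2002.04271.
\item Rasch, G. (1960). \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research, Copenhagen.
\item Ros\'en, B. (1997). On sampling with probability proportional to size. \emph{J. Statist. Plann. Inference} 62, 159--191.
\item Samaniego, F.J. (1985). On closure of the IFR class under formation of coherent systems. \emph{IEEE Trans. Reliab.} 34, 69--72.
\item Shaked, M. and Shanthikumar, J.G. (2007). \emph{Stochastic Orders}. Springer, New York.
\item Yu, Y. (2012). On the inclusion probabilities in some unequal probability sampling plans without replacement. \emph{Bernoulli} 18, 279--289.
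\end{list}

\end{document}
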